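# Freezing of Microcanonical Gradient Descent for Weakly Correlated and Hard-Core Binary Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Microcanonical gradient descent deforms a white noise so as to match a vector of observed statistics. Bruna and Mallat proved its convergence for $\mathbf l^2$ energies, and suggested that singular critical points become negligible on large grids. We show that the descent fails on their Ising energy at every sufficiently high temperature. It is started from a white noise with the mean and variance of the observation. Each constraint may have its own adaptive step sizes, bounded by an absolute constant. To leading order, the synthesized spins recover at most a fraction $2/\pi$ of the target correlation $\theta$, and the error stays above an explicit multiple of $\theta^2$ at all iterations. Both constants are optimal.

With fixed weights and small correlations, the failure extends to smoothed energies, to interior targets, and to wavelet $\mathbf l^2$ energies with bandwidth weights. A second obstruction holds in the thermodynamic limit and needs no small parameter. Under a non-degeneracy condition, a descent with small constant steps on a smooth finite range energy does not converge to binary statistics which forbid a pattern, whatever the weighting matrix and the initial variance.

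## 1 Introduction

A stationary process can be modeled from one observation $\bar x$ by drawing signals whose energy vector $\Phi_d(x)$ is close to $y=\Phi_d(\bar x)$. Here $d$ is the number of grid points. Bruna and Mallat [1] draw such signals by a gradient descent on $|\Phi_d(x)-y|^2$, started from a Gaussian white noise. The algorithm is now used for textures and for physical fields [2]. It defines a microcanonical model only if the error becomes small.

Theorem 3.7 of [1] gives convergence for smooth energies under a strict saddle condition, and Theorem 3.9 treats $\mathbf l^2$ norms of filtered signals. Energies containing $\mathbf l^1$ norms are left open. Section 3.3 of [1] also suggests that the saddle condition may be unnecessary as $d\to\infty$, because the descent should then be unlikely to end at a singular point of $\Phi_d$. A numerical failure is reported for the Ising energy, and is attributed to an instability near the critical temperature.

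Later work has mostly addressed entropy. De Bortoli et al. [4] show that the limit depends on the initial measure. Häggbom, Karlsmark and Andén [5] reduce the entropy loss by coupling several samples, and Lempereur et al. [8] do so by adding noise. We know of no earlier lower bound on the error of the descent which is uniform in the grid size and in the number of iterations.

This paper proves such bounds for binary processes, whose models are reviewed in Section 2. The constraint that makes the signal binary fixes almost all signs before they carry the required statistics. The descent then imitates these statistics by modulating amplitudes, which violates the binary constraint. We call this freezing. The main difficulty is to control it over an unbounded number of iterations, because the forces depend on the whole signal and the initial noise is unbounded.

Section 3 studies weakly correlated targets. For the high temperature Ising model, it computes to leading order the smallest error that any choice of bounded step sizes can reach. The failure therefore does not require criticality. For fixed weights, Section 3 gives smooth energies and interior targets for which the descent accumulates only at singular points, with probability tending to one. This disproves the suggestion above, and shows that a single $\mathbf l^1$ norm added to quadratic energies can destroy convergence.

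Section 4 treats general smooth energies which impose binary values. It shows that non-degenerate targets with a forbidden pattern are not reached when $d\to\infty$ before the number of iterations.

Several ingredients have precedents. The factor $2/\pi$ is the slope of the arcsine law for clipped Gaussian noise [11], which also governs the rounding of semidefinite programs [10]. What we prove is that no choice of steps improves on this rounding. Unequal amplitudes are known to trap soft-spin relaxations of Ising ground state problems [7, 12], and weakly coupled bistable lattices are known to be pinned [6]. Chizat and Bach [3] use the fact that a flow preserves a large support to prove convergence for homogeneous models. Section 4 uses the same fact to prove non-convergence.

**Notation.** Signals are defined on a periodic cube $\Lambda_d\subset\mathbb Z^\ell$ with $d$ points, large compared with all filter supports. We write $\langle x,z\rangle=d^{-1}\sum_u x(u)z(u)$. The norms $\|x\|_p$ are normalized in the same way, $\|x\|=\|x\|_2$, and gradients refer to this inner product. For a set of sites, $|\mathcal A|$ is its cardinality divided by $d$. For a vector of statistics, $|v|$ is the Euclidean norm. We set $z^\pm=\max(\pm z,0)$ and $\operatorname{sgn}0=1$.

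## 2 Microcanonical Models of Binary Processes

### 2.1 Energy Vectors

A signal takes its values in $\{-1,1\}$ exactly when $\|x\|^2=\|x\|_1=1$. Binary processes are modeled in [1, Section 5.3] by including these two norms in the energy.

We also allow a smoothed $\mathbf l^1$ norm. A *modulus of radius $r$* is an even convex function $\varrho$ with $\varrho(z)=|z|$ for $|z|\ge r$. It is either $\mathbf C^\infty$, or *exact*, meaning that $\varrho(z)=|z|$ and $\varrho'=\operatorname{sgn}$. We set $m(x)=\langle\varrho(x),1\rangle\ge\|x\|_1$.

Let $J_1,\dots,J_K$ be real, even, finitely supported and linearly independent kernels. We assume that $J_k(0)=0$ and $\sum_{k,u}|J_k(u)|=1$. Write $A_kx=J_k\star x$ and $A_c=\sum_kc_kA_k$, and let $A$ be the convolution with $\sum_k|J_k|$. The Gram matrix $G_{kl}=\sum_uJ_k(u)J_l(u)$ has smallest eigenvalue $\sigma^2>0$, and its largest is at most $1$. The energy and its target are
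$$
\Phi_d(x)=\big(\|x\|^2,\ m(x),\ \Psi(x)\big),\qquad \Psi(x)=\big(\langle x,A_kx\rangle\big)_{k\le K},\qquad y=(1,\bar m,\vartheta). \tag{1}
$$
We write $\theta=|\vartheta|$. A binary observation gives $\bar m=1$.

The Ising energy of [1] corresponds to $\ell=2$, $K=1$ and $J_1=1/4$ on the four nearest neighbors, up to a factor $4$ in the last coordinate. Then $\sigma^2=1/4$, and $\theta$ is the correlation of neighboring spins. At high temperature $T$ it converges, as $d\to\infty$, to a positive limit equivalent to $1/T$.

### 2.2 Gradient Descents

We give each of the three constraints its own step size:
$$
x_{n+1}=(1-a_n)x_n+b_n\,\varrho'(x_n)+A_{c_n}x_n, \tag{2}
$$
$$
a_n=\kappa_{1,n}(\|x_n\|^2-1),\quad b_n=\kappa_{2,n}(\bar m-m(x_n)),\quad c_n=\kappa_{3,n}(\vartheta-\Psi(x_n)),\quad 0\le\kappa_{i,n}\le\tfrac1{10}.
$$
The steps may depend in any way on $n$, $d$, $y$ and $x_0$. This includes annealed penalties and schemes which enforce the constraints in turn.

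We say that the descent has *fixed weights* $\lambda_1,\lambda_2,\lambda_3>0$ if $(\kappa_{1,n},\kappa_{2,n},\kappa_{3,n})=\kappa_n(2\lambda_1,\lambda_2,2\lambda_3)$. It is then the gradient descent, with steps $\kappa_n$, on
$$
E(x)=\tfrac12\Big(\lambda_1(\|x\|^2-1)^2+\lambda_2(m(x)-\bar m)^2+\lambda_3|\Psi(x)-\vartheta|^2\Big).
$$
The Ising loss of [1] has weights $(1,1,16)$.

### 2.3 Typical Initializations

The results of Section 3 are deterministic once $x_0$ satisfies a few laws of large numbers. Let $s=\operatorname{sgn}x_0$. For a function $g$, define
$$
\mathcal D_g=\{u:\ |x_0(u)|<g(h(u))\},\qquad h=-s\,Ax_0 .
$$

**Definition 2.1.** A signal $x_0$ is *$\theta$-typical* if $\|x_0\|_{16}\le3$ and if each of the following averages is within $\theta^2$ of its expectation under the standard Gaussian white noise:

1. $\langle z,z'\rangle$, $\langle z,A_kz'\rangle$ and $\langle A_kz,A_lz'\rangle$, for $z,z'\in\{x_0,s\}$;
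2. $|\{|x_0|\le\tau\}|$ and $\langle 1_{|x_0|\le\tau},A1_{|x_0|\le\tau}\rangle$, for all $\tau\ge0$;
3. $|\mathcal D_g|$ and $\langle sAs,1_{\mathcal D_g}\rangle$, for all $1$-Lipschitz $g$.

**Lemma 2.2.** *Let $x_0$ be a Gaussian white noise whose mean tends to $0$ and whose variance tends to $1$ as $d\to\infty$. For any $\theta_1>0$, the probability that $x_0$ is $\theta$-typical for all $\theta\ge\theta_1$ tends to $1$.*

The proof is in Appendix A. In [1], the white noise has the empirical mean and variance of $\bar x$. The lemma thus applies when $\bar x$ is a high temperature Ising sample.

## 3 Weakly Correlated Processes

This section considers targets with a small correlation $\theta$. No constant depends on $d$ or on the number of iterations.

### 3.1 Optimal Error for Ising Processes

The following theorem gives the thinnest microcanonical set that a descent can reach.

**Theorem 3.1.** *Let $K=1$ and $J_1\ge0$, with the exact modulus and $y=(1,1,\theta)$. Define*
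$$
\epsilon_*=\frac{(1-2/\pi)^2}{4\sqrt5\,\sigma^2}\,\theta^2 .
$$
*There exist $\theta_0>0$ and $C$, depending only on $J_1$, such that the following holds if $0<\theta\le\theta_0$ and $x_0$ is $\theta$-typical.*

*(i) For every choice of steps in (2) and every $n\ge0$,*
$$
\Psi(\operatorname{sgn}x_n)\le\frac2\pi\,\theta+C\theta^{5/4},\qquad |\Phi_d(x_n)-y|\ge(1-C\theta^{1/4})\,\epsilon_* .
$$

*(ii) For some choice of steps and some $n$,*
$$
\Psi(\operatorname{sgn}x_n)\ge\frac2\pi\,\theta-C\theta^{5/4},\qquad |\Phi_d(x_n)-y|\le(1+C\theta^{1/4})\,\epsilon_* .
$$

The proof is in Appendix C, and rests on the estimates of Appendix B. On the square lattice, $\epsilon_*\approx0.059\,\theta^2$. A microcanonical model requires a width which tends to $0$ as $d$ grows, so no descent of the form (2) provides one. Thresholding the output does not help. To leading order, the neighbor correlation of the resulting spins is at most that of an Ising model at temperature $\pi T/2$.

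The schedule in (ii) first matches the correlation with a Gaussian field, then makes the signal binary, and finally adjusts amplitudes. Part (i) shows that interleaving these operations gains nothing at leading order.

### 3.2 Interior Targets, Singular Points and Entropy

Binary targets lie on the boundary of $\Phi_d(\mathbb R^d)$ and the $\mathbf l^1$ norm is not smooth, whereas Theorem 3.7 of [1] concerns smooth energies and interior targets. The next theorem shows that freezing depends on neither feature.

**Theorem 3.2.** *Fix kernels $J_1,\dots,J_K$ and weights $\lambda_1,\lambda_2,\lambda_3$. There exist $\theta_0>0$ and $C$ with the following property. Suppose that $0<\theta\le\theta_0$, that $1-\theta^2/20\le\bar m\le1$, and that the modulus has radius at most $\theta^2$. Consider a descent (2) with these fixed weights, started from a $\theta$-typical $x_0$.*

*(i) For every $n\ge0$,*
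$$
|\{\operatorname{sgn}x_n\ne\operatorname{sgn}x_0\}|\le C\theta^2,\qquad |\Phi_d(x_n)-y|\ge\theta^2/25 .
$$

*(ii) If $\bar m<1$, then for all large $d$ the set $\Phi_d(\mathbb R^d)$ contains a ball centered at $y$ whose radius does not depend on $d$. If the modulus is $\mathbf C^\infty$ and the step $\kappa_n$ is a small enough positive constant, then every accumulation point of $(x_n)$ is a singular point of $\Phi_d$.*

*(iii) Suppose that the modulus is exact and that the steps are deterministic. Let $\mu_n$ be the law of $x_n$ when $x_0$ is a Gaussian white noise conditioned to be $\theta$-typical. Its differential entropy satisfies*
$$
d^{-1}H(\mu_n)\le C-C^{-1}\theta^2\sum_{j<n}\kappa_j .
$$

The proof is in Appendix D. With fixed weights, the spins are those of the initial noise outside a fraction $O(\theta^2)$ of the sites. They recover none of the correlation at first order. By (ii) and Lemma 2.2, the probability of ending at a singular point can tend to $1$ as $d\to\infty$.

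For smooth energies, Theorem 3.7(ii) of [1] allows the entropy rate to decrease in proportion to the accumulated error. Part (iii) shows that, with an $\mathbf l^1$ norm, such a linear decrease does occur.

### 3.3 Wavelet Energies

Wavelets are introduced in [1] to improve the conditioning of the Ising descent. Let $\psi_1,\dots,\psi_Q$ be non-zero finitely supported filters, including the low-pass one, such that
$$
\tfrac12\sum_k\big(|\hat\psi_k(\omega)|^2+|\hat\psi_k(-\omega)|^2\big)=1 .
$$
We weight each band by the inverse of its bandwidth $q_k=\sum_u|\psi_k(u)|^2$. For a binary $\bar x$, the loss is
$$
E(x)=\tfrac12(\|x\|^2-1)^2+\tfrac12(\|x\|_1-1)^2+\tfrac12\sum_kq_k^{-1}\big(\|x\star\psi_k\|^2-\|\bar x\star\psi_k\|^2\big)^2 .
$$
The distance from $\bar x$ to a white spectrum is measured by $\tau^2=\sum_kq_k^{-1}(\|\bar x\star\psi_k\|^2-q_k)^2$.

**Corollary 3.3.** *There exist $\tau_0,\kappa_0,c>0$, depending only on the filters, with the following property. Suppose that $\tau$ converges to a limit in $(0,\tau_0)$ as $d\to\infty$, and let $x_0$ be as in Lemma 2.2. With probability tending to $1$, every gradient descent on $E$ with steps at most $\kappa_0$ satisfies $\inf_nE(x_n)\ge c\,\tau^4$.*

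The proof is in Appendix E. The corollary applies to the high temperature Ising model if the low-pass filter is non-negative and has at least two non-zero coefficients. Indeed, Ising correlations are positive and tend to $0$ as $T\to\infty$.

## 4 Processes with Forbidden Patterns

Section 3 uses a prescribed initial variance and particular weights. One could hope to repair the descent by tuning these parameters for each target. This section gives targets for which no such tuning works.

### 4.1 General Smooth Energies

We keep $\Phi_d=(\|x\|^2,m(x),\Psi(x))$, with a $\mathbf C^\infty$ modulus of radius at most $1/4$. Now $\Psi_k(x)=\langle V_kx,1\rangle$, where $V_1,\dots,V_K$ are any shift-equivariant, finite range, $\mathbf C^2$ potentials with bounded second derivatives. This includes wavelet $\mathbf l^2$ norms. It also includes wavelet $\mathbf l^1$ norms and scattering coefficients of any order, if their moduli are smoothed. The gradient of $\Psi_k$ is the local field
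$$
D_kx(u)=\partial_{x(u)}\sum_{u'}V_kx(u').
$$

Let $y=(1,1,\vartheta)$. Let $\mathcal M$ be the set of stationary laws on $\{-1,1\}^{\mathbb Z^\ell}$ such that $\mathbb E\,V_kx(0)=\vartheta_k$ for all $k$. We suppose that $\mathcal M$ is not empty, and make two assumptions.

**(F)** Some finite binary pattern has probability zero under every law in $\mathcal M$.

**(R)** Under every law in $\mathcal M$, the random variables $x(0),D_1x(0),\dots,D_Kx(0)$ are linearly independent.

Assumption (R) means that small changes of amplitude can move all the statistics $\Psi_k$ independently.

**Theorem 4.1.** *Assume (F) and (R). Let $S$ be any positive definite matrix, and let $x_0$ be a Gaussian white noise with any fixed mean and positive variance. Consider the gradient descent on $\frac12(\Phi_d-y)^TS(\Phi_d-y)$ with a constant step $\kappa>0$. If $\kappa$ is small enough, then there exists $\epsilon>0$ such that, for every $n\ge0$,*
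$$
\lim_{d\to\infty}\operatorname{Prob}\big(|\Phi_d(x_n)-y|\ge\epsilon\big)=1 .
$$

The proof is in Appendix F. After finitely many steps, the forbidden pattern still occurs with a positive density. If the error tended to $0$, then (R) would freeze some of these occurrences. In contrast with Section 3, the number of iterations is fixed before $d\to\infty$, and $\epsilon$ is not explicit.

### 4.2 Point Processes

A point process $\mathcal P\subset\mathbb Z^\ell$ defines a binary signal $x=2\cdot1_{\mathcal P}-1$. It is *$R$-separated* if distinct points are at sup-distance larger than $R$. Let $\phi$ be a low-pass filter which is positive on $\{0,\dots,R\}^\ell$ and zero elsewhere.

**Corollary 4.2.** *Let $\Psi$ consist of the mean $\langle x,1\rangle$, of $\|x\star\phi\|^2$, and of any further potentials as above, of range $\Delta$ with $4\Delta+1\le R$. Suppose that $1_{\{0\}}$ and the impulse responses $D_k(2\cdot1_{\{0\}}-1)-D_k(-1)$ of these further potentials are linearly independent. Let $\vartheta$ be the vector of statistics of a stationary $R$-separated point process with density in $(0,(2R+1)^{-\ell})$. Then (F) and (R) hold, so Theorem 4.1 applies.*

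The proof is in Appendix G. Some hard constraints cannot be reproduced by any local generator driven by independent noise [9]. The present obstruction is of a different kind, since separated processes of all these densities can be obtained by a finite range thinning of a white noise.

## 5 Conclusion

The convergence of microcanonical gradient descent for $\mathbf l^2$ energies does not extend to the energies which impose binary values. For high temperature Ising models, the best error over all bounded step schedules is known to leading order. For fixed weights, the failure survives smoothing and moving the target to the interior. For non-degenerate targets with a forbidden pattern, it holds in the thermodynamic limit for every weighting matrix.

Our results do not cover temperatures near the critical one, nor the scattering energy on Ising targets, for which [1] reports good syntheses. They also leave aside descents with momentum, quasi-Newton corrections or added noise.

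## References

[1] J. Bruna and S. Mallat. Multiscale sparse microcanonical models. *Mathematical Statistics and Learning* 1, 2018. arXiv:1801.02013.

[2] S. Cheng, R. Morel, E. Allys, B. Ménard and S. Mallat. Scattering spectra models for physics. arXiv:2306.17210.

[3] L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.

[4] V. De Bortoli, A. Desolneux, A. Durmus, B. Galerne and A. Leclaire. Maximum entropy methods for texture synthesis: theory and practice. arXiv:1912.01691.

[5] M. Häggbom, M. Karlsmark and J. Andén. Mean-field microcanonical gradient descent. arXiv:2403.08362.

[6] J. P. Keener. Propagation and its failure in coupled systems of discrete excitable cells. *SIAM J. Appl. Math.* 47, 1987.

[7] T. Leleu, Y. Yamamoto, P. L. McMahon and K. Aihara. Destabilization of local minima in analog spin systems by correction of amplitude heterogeneity. *Phys. Rev. Lett.* 122, 2019.

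[8] E. Lempereur, N. Cuvelle-Magar, F. Coeurdoux, S. Mallat and E. Vanden-Eijnden. MGD: Moment guided diffusion for maximum entropy generation. arXiv:2602.17211.

[9] A. Najafgholizadeh and M. Afsharchi. Infinite worlds from one example: what local generators must share. arXiv:2611.01048.

[10] Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.* 9, 1998.

[11] J. H. Van Vleck and D. Middleton. The spectrum of clipped noise. *Proc. IEEE* 54, 1966.

[12] A. Yamamura, H. Mabuchi and S. Ganguli. Geometric landscape annealing as an optimization principle underlying the coherent Ising machine. arXiv:2309.08119.

## A Proof of Lemma 2.2

Each quantity in Definition 2.1 is the average of a stationary, finitely dependent field of bounded variance. It therefore converges in probability to its expectation under the standard white noise. The same holds for $\|x_0\|_{16}^{16}$, whose limit is $15!!<3^{16}$. Uniformity in $\tau$ follows from monotonicity.

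Under the standard white noise, $|x_0(u)|$ has a bounded density and is independent of $h(u)$. By the Arzelà–Ascoli theorem, the $1$-Lipschitz functions can thus be covered by finitely many brackets $g_-\le g\le g_+$, with infinite values allowed, for which $\mathbb E|\mathcal D_{g_+}\setminus\mathcal D_{g_-}|$ is arbitrarily small. Since $|sAs|\le1$, the law of large numbers for these brackets gives uniformity in $g$. $\square$

## B Freezing Estimates

In this appendix, $x_0$ is $\theta$-typical, the modulus has radius at most $\theta^2$, and $1-\theta\le\bar m\le1$. The steps in (2) are arbitrary. Constants depend only on the kernels, $\theta$ is small, and $o(1)$ refers to $\theta\to0$. We set
$$
\delta=\theta^{5/8}.
$$
Let $\Psi(z,z')$ be the bilinear form of $\Psi$. The normalization of the kernels gives $|\Psi(z,z')|\le\|z\|\|z'\|$ and $|A_cz|\le|c|\,A|z|$.

For $R\ge0.7$ we have $z^2-2R\varrho(z)+R^2\ge(1-3\theta^2)(|z|-R)^2$. Indeed, the left side equals $(|z|-R)^2$ if $|z|\ge\theta^2$, and is at least $R^2-2R\theta^2$ otherwise. Averaging gives
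$$
\|x\|^2-2R\,m(x)+R^2\ge(1-3\theta^2)\,\|x-R\operatorname{sgn}x\|^2 . \tag{3}
$$

### B.1 Normalized Dynamics

Define $M_0=1$ and $M_{j+1}=(1-a_j)M_j+b_j^+$. With $\xi_j=x_j/M_j$ and $w_j=\varrho'(x_j)$, equation (2) becomes
$$
\xi_{j+1}=(1-t_j)\xi_j+t_jw_j+A_{\gamma_j}\xi_j-\nu_jw_j, \tag{4}
$$
where
$$
t_j=\frac{b_j^+}{M_{j+1}},\quad \nu_j=\frac{b_j^-}{M_{j+1}},\quad \gamma_j=-\eta_je_j,\quad \eta_j=\frac{\kappa_{3,j}M_j^3}{M_{j+1}},\quad e_j=\Psi(\xi_j)-\frac{\vartheta}{M_j^2}.
$$
The first two terms of (4) move the signal towards its signs. We treat the last two as a perturbation. Let
$$
\alpha_j=\prod_{i<j}(1-t_i),\qquad \Gamma_0=0,\qquad \Gamma_{j+1}=(1-t_j)\Gamma_j+|\gamma_j|+\nu_j .
$$
With $R_j=\|x_j\|$ and $p_j=(m(x_j)-\bar m)^+$, we use the Lyapunov function
$$
L_j=|e_j|+\frac{\sigma^2}{16}\Gamma_j+\frac{\sigma^2}2p_j+6\theta\,|R_j-1| .
$$
We call $n$ *admissible* if $m(x_j)\le\bar mR_j$ for all $j<n$.

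**Lemma B.1.** *If $n$ is admissible, then for $j\le n$*
$$
L_j\le C\big(\theta+\delta(1-\alpha_j)\big),\qquad M_j\ge1-C\delta . \tag{5}
$$
*Moreover, the conclusions of Steps 1–3 below hold for $j\le n$, and those of Step 4 hold for $j<n$. If $\bar m=1$, every $n$ is admissible.*

*Proof.* We argue by induction, with the hypothesis
$$
M_j\ge0.9\quad\text{and}\quad L_j\le\theta^{-1/16}\big(\theta+\delta(1-\alpha_j)\big)\qquad\text{for } j\le n. \tag{6}
$$
It holds for $n=0$, since $L_0\le2\theta$. It implies that $L_j=o(1)$ and $\Gamma_j^2\le\delta$, and that $t_j\le1/9$ for $j<n$. Steps 1–3 use only (6).

**Step 1: locking of signs.** Define the envelope
$$
X=\sum_{i\ge0}(A/2)^i(2+|x_0|).
$$
Then $X=2+|x_0|+AX/2$, so $1\le AX\le2X$ and $\|X\|_{16}\le10$. Iterating (4) gives, by induction on $j\le n$,
$$
|\xi_j-\alpha_jx_0|\le1-\alpha_j+\Gamma_jAX,\qquad |\xi_j|\le X . \tag{7}
$$

Let $\beta_j=\max(\theta^{3/4},1-\alpha_j)$. We say that a site $u$ is *locked* at time $i$, with sign $\omega$, if $X(u)\le\theta^{-1/8}$ and $\omega\xi_i(u)\ge\beta_i/2$. We claim that then $\omega\xi_j(u)\ge\beta_j/4$ and $w_j(u)=\omega$ for $i\le j\le n$.

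Suppose that this holds before time $j$. By (4),
$$
\omega\xi_j(u)\ge\frac{\alpha_j}{\alpha_i}\frac{\beta_i}2+1-\frac{\alpha_j}{\alpha_i}-2\Gamma_jX(u)\ge\frac{\beta_j}2-2\Gamma_jX(u).
$$
By (6), $\Gamma_jX(u)\le C\theta^{1/16}\beta_j$. Hence $\omega\xi_j(u)\ge\beta_j/4$. It follows that $\omega x_j(u)>\theta^2$, which proves the claim.

Every site outside
$$
\mathcal F=\{|x_0|\le\theta^{3/4}\}\cup\{X>\theta^{-1/8}\}
$$
is locked at time $0$. The second set has density at most $C\theta^2$, by Markov's inequality. Thus $|\mathcal F|\le C\theta^{3/4}$. With $\bar\xi_j=\alpha_jx_0+(1-\alpha_j)s$, we obtain the pointwise bounds
$$
|\xi_j-\bar\xi_j|\le2(\Gamma_j+1_{\mathcal F})X,\qquad |w_j-s|\le2\cdot1_{\mathcal F}. \tag{8}
$$

**Step 2: moments.** Hölder's inequality gives $\langle1_{\mathcal F}X,A^iX\rangle\le|\mathcal F|^{7/8}\|X\|_{16}^2\le C\delta$ for all $i\ge0$. So $\mathcal F$ contributes $O(\delta)$ to each bilinear expression below. From (8) and typicality,
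$$
\|\xi_j\|\le1+C(\delta+\Gamma_j),\qquad \|\xi_j\|_1=\alpha_j\sqrt{2/\pi}+1-\alpha_j+O(\delta+\Gamma_j). \tag{9}
$$
Since $J_k(0)=0$, typicality also gives $\Psi(z,z')=O(\theta^2)$ for $z,z'\in\{x_0,s\}$. Using $\bar\xi_j-s=\alpha_j(x_0-s)$ and $\Gamma_j^2\le\delta$, we get
$$
|\Psi(\xi_j)|+|\Psi(\xi_j,w_j)|\le C(\delta+\Gamma_j),\qquad |\Psi(w_j)|\le C\delta,\qquad |\Psi(\xi_j-w_j)|\le C(\delta+\alpha_j\Gamma_j). \tag{10}
$$

**Step 3: scale.** Since $M_j\|\xi_j\|_1\le m(x_j)\le1+p_j$, (9) gives $M_j\le1.26$ and $0.7\le R_j\le1.3$. The identity
$$
(1-a_j)R_j-1=(R_j-1)\big(1-\kappa_{1,j}R_j(R_j+1)\big)
$$
shows that $(1-a_j)R_j$ lies between $1$ and $R_j$. Hence $M_{j+1}\ge\min(M_j,\|\xi_j\|^{-1})$, and
$$
0.9\le1-C\big(\delta+\max_{i\le j}\Gamma_i\big)\le M_{j+1}\le1.5 . \tag{11}
$$
In particular, $t_j\le1/9$, $\kappa_{3,j}/3\le\eta_j\le1/4$ and $|\gamma_j|+\nu_j\le CL_j$. Also $\|A_{c_j}x_j\|\le2|\gamma_j|$.

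**Step 4: one iteration.** Suppose that $n+1$ is admissible and let $j\le n$. By Step 3 and the triangle inequality,
$$
|R_{j+1}-1|\le|R_j-1|-0.7|a_j|+2(t_j+\nu_j+|\gamma_j|). \tag{12}
$$
We next prove that
$$
p_{j+1}\le(1-t_j)p_j-\nu_j/4+2|\gamma_j| . \tag{13}
$$

Suppose first that $m(x_j)\le\bar m$, so that $p_j=\nu_j=0$. Admissibility gives
$$
a_j^-\|x_j\|_1\le\tfrac15\bar m(1-R_j)^+\le\tfrac15(\bar m-m(x_j)).
$$
Therefore $m((1-a_j)x_j+b_jw_j)\le m(x_j)+a_j^-\|x_j\|_1+b_j\le\bar m$, and (13) follows.

Suppose now that $m(x_j)>\bar m$. Then $t_j=0$ and $b_j^-\le p_j/10=o(1)$. Admissibility gives $R_j>1$, so $a_j\ge0$. At least $3/4$ of the sites lie outside $\mathcal F$ and satisfy $|x_0|>1/4$. At these sites $|x_j|\ge1/5$, so replacing $x_j$ by $(1-a_j)x_j+b_jw_j$ lowers $\varrho$ by at least $b_j^-$. Elsewhere it raises $\varrho$ by at most $b_j^-$. Thus $p_{j+1}\le p_j-b_j^-/2+2|\gamma_j|$, which gives (13).

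To control $e_j$, let $\xi'=(1-t_j)\xi_j+t_jw_j$. Since $\Psi$ is quadratic,
$$
\Psi(\xi')=(1-t_j)\Psi(\xi_j)+t_j\Psi(w_j)-t_j(1-t_j)\Psi(\xi_j-w_j).
$$
By (8) and typicality, $\langle A_k\xi',A_l\xi_j\rangle=\chi_jG_{kl}+O(\delta+\Gamma_j)$. Here $\chi_j$ is the white noise expectation of $\langle\bar\xi_{j+1},\bar\xi_j\rangle$, with $\alpha_j$ and $\alpha_{j+1}$ held fixed. It lies in $[\sqrt{2/\pi},1]$, and $1-\chi_j\le C(1-\alpha_{j+1})$. Expanding $\Psi(\xi'+A_{\gamma_j}\xi_j-\nu_jw_j)$ and using (10) gives
$$
\Psi(\xi_{j+1})=(1-t_j)\Psi(\xi_j)+2\chi_jG\gamma_j+O\big(t_j(\delta+\alpha_jL_j)\big)+O\big((\delta+L_j)(|\gamma_j|+\nu_j)\big). \tag{14}
$$
The matrix $(1-t_j)I-2\chi_j\eta_jG$ is positive, with norm at most $1-t_j-\frac32\sigma^2\eta_j$. Moreover $|M_{j+1}^{-2}-M_j^{-2}|\le4|a_j|+Ct_j$. Hence
$$
|e_{j+1}|\le(1-t_j)|e_j|-\tfrac32\sigma^2|\gamma_j|+4\theta|a_j|+Ct_j(\delta+\alpha_jL_j)+o(1)(|\gamma_j|+\nu_j). \tag{15}
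$$

**Step 5: summation.** Add (12), (13), (15) and the recursion for $\Gamma_j$, with the weights which define $L_j$. The coefficients of $|\gamma_j|$, $\nu_j$ and $|a_j|$ are
$$
\big(-\tfrac32+\tfrac1{16}+1\big)\sigma^2+o(1),\qquad \big(\tfrac1{16}-\tfrac18\big)\sigma^2+o(1),\qquad(4-4.2)\theta .
$$
All three are negative. Since $6\theta|R_j-1|\le\delta$, we obtain
$$
L_{j+1}\le(1-t_j)L_j+Ct_j(\delta+\alpha_jL_j)\le(1+2Ct_j\alpha_j)\big((1-t_j)L_j+Ct_j\delta\big).
$$
The numbers $t_j\alpha_j=\alpha_j-\alpha_{j+1}$ have a sum at most $1$. So for $j\le n+1$,
$$
L_j\le e^{2C}\big(\alpha_jL_0+C\delta(1-\alpha_j)\big).
$$
With (11), this proves (5) and (6) at rank $n+1$.

Finally, (3) with $R=R_n$ gives $m(x_n)\le R_n$. If $\bar m=1$, admissibility therefore passes from $n$ to $n+1$. $\square$

### B.2 The Initial Layer

Let $n$ be admissible, and let $N\le n$ be the last index such that $1-\alpha_N\le\theta^{3/4}$. By (5), $L_j\le C\theta$ for $j\le N$. The definitions of $\alpha_N$ and $\Gamma_N$, followed by (12), give
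$$
\sum_{j<N}t_j\le2\theta^{3/4},\qquad\sum_{j<N}(|\gamma_j|+\nu_j)\le C\theta,\qquad\sum_{j<N}|a_j|\le C\theta^{3/4}. \tag{16}
$$
For $j\le N$, it follows that $M_j=1+o(1)$ and $m(x_j)=\sqrt{2/\pi}+o(1)$. Consequently
$$
\nu_j=0,\qquad t_j\ge\kappa_{2,j}/10,\qquad|\gamma_j|\le C\kappa_{3,j}\,\theta\qquad\text{for }j\le N. \tag{17}
$$

## C Proof of Theorem 3.1

Here $A=A_1$ and $G=\sigma^2$, and every $n$ is admissible.

### C.1 Proof of part (i)

**Total interaction.** Fix $n$, and let $N$ be as in Section B.2. By (14) and (16), for $j<N$,
$$
e_{j+1}=e_j+2\sigma^2\gamma_j+r_j,\qquad\sum_{j<N}|r_j|\le C\theta^{11/8}. \tag{18}
$$
The number $e_j+2\sigma^2\gamma_j=(1-2\sigma^2\eta_j)e_j$ has the sign of $e_j$. Hence $e_{j+1}^\pm\le e_j^\pm-2\sigma^2\gamma_j^\mp+|r_j|$. Let $\bar\gamma_j=\sum_{i<j}\gamma_i^+$ and $\bar t_j=\sum_{i<j}t_i$. Since $e_0=-\theta+O(\theta^2)$, summing gives
$$
\sum_{j<N}\gamma_j^-\le C\theta^{11/8},\qquad2\sigma^2\bar\gamma_N\le\theta+C\theta^{11/8}. \tag{19}
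$$

**Sites which flip.** Define
$$
g(h)=\max_{j\le N}\,(\bar\gamma_jh-\bar t_j).
$$
This function is $1$-Lipschitz, and $0\le g(h)\le\bar\gamma_Nh^+$. We show that $\mathcal D=\{\operatorname{sgn}x_n\ne s\}$ is close to $\mathcal D_g$. Both sets are contained in $\mathcal F$, by locking and because $|h|\le2X$.

Consider a site with $|x_0|\le\theta^{3/4}$ and $X\le\theta^{-1/8}$, and let $z_j$ be the value of $s\xi_j$ there. For $j\le N$, (7) gives $|\xi_j-x_0|\le C\theta^{3/4}X$ everywhere. So $|z_j|$ and $|A\xi_j-Ax_0|$ are $O(\theta^{5/8})$ at this site. By (4), (16), (17) and (19),
$$
z_{j+1}=z_j+t_j\,sw_j-\gamma_j^+h+\zeta_j,\qquad\sum_{j<N}|\zeta_j|\le\zeta:=C\theta^{5/4}.
$$

- If $|x_0|\ge g(h)+2\zeta$, induction gives $sw_j=1$ and $z_j\ge|x_0|+\bar t_j-\bar\gamma_jh-\zeta\ge\zeta$ for all $j\le N$.
- If $|x_0|<g(h)-3\zeta$, then $h>0$. Let $i$ attain the maximum in $g(h)$. Then $\bar t_i\le\bar\gamma_ih\le C\theta^{7/8}$, and $z_i\le|x_0|+\bar t_i-\bar\gamma_ih+\zeta<-2\zeta$. Induction gives $sw_j=-1$ and $z_j\le-\zeta-(\bar t_j-\bar t_i)$ for $i\le j\le N$.

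In both cases, $|z_N|\ge\bar t_N-C\theta^{7/8}\ge1-\alpha_N-C\theta^{7/8}$. If $N<n$, one more step and (17) give
$$
z_{N+1}\operatorname{sgn}z_N\ge1-\alpha_{N+1}-C\theta^{7/8}\ge\beta_{N+1}/2,
$$
so the site is locked. Thus $z_n>0$ in the first case and $z_n<0$ in the second.

The remaining sites of $\mathcal F$ lie in $\{X>\theta^{-1/8}\}$ or in $\mathcal D_{g+2\zeta}\setminus\mathcal D_{g-3\zeta}$. By typicality, $\mathcal D$ and $\mathcal D_g$ therefore differ on a set of density $O(\theta^{5/4})$.

**Spin correlation.** Let $\omega=\operatorname{sgn}x_n=s-2s1_{\mathcal D}$. Typicality gives $\langle1_{\mathcal F},A1_{\mathcal F}\rangle\le C\theta^{3/2}$ and $|\Psi(s)|\le\theta^2$. Hence
$$
\Psi(\omega)=-4\langle sAs,1_{\mathcal D_g}\rangle+O(\theta^{5/4})=4\,\mathbb E\big[Z\,P(g(Y))\big]+O(\theta^{5/4}). \tag{20}
$$
In this expectation $g$ is held fixed, $(Y,Z)=(Ax_0(0),As(0))$ for a standard white noise, and $P(\tau)=\operatorname{Prob}(|x_0(0)|<\tau)$. We used the fact that $(Y,Z)$ is symmetric and independent of $x_0(0)$.

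Given $Y>0$, each $x_0(u)$ is Gaussian with a non-negative mean, because $J_1\ge0$. Thus $\mathbb E[Z\,|\,Y]\ge0$ when $Y>0$. Moreover $P(\tau)\le\sqrt{2/\pi}\,\tau$, and $\mathbb E[ZY^+]=\frac12\mathbb E[ZY]=\frac12\sigma^2\sqrt{2/\pi}$. Therefore
$$
4\,\mathbb E\big[Z\,P(g(Y))\big]\le\frac4\pi\,\sigma^2\bar\gamma_N . \tag{21}
$$
With (19), this proves the first inequality of (i).

**Error.** Let $v=\Phi_d(x_n)-y$ and $B=\|x_n-\omega\|^2$. Then $B=v_1-2v_2\le\sqrt5\,|v|$. We may assume that $|v|\le\epsilon_*$, so that $B$ and $v_3$ are $O(\theta^2)$. Since $\|A\omega\|=\sigma+O(\theta^{3/4})$,
$$
\theta+v_3=\Psi(x_n)\le\Psi(\omega)+2\|A\omega\|\sqrt B+B\le\frac2\pi\theta+2\sigma\sqrt B+C\theta^{5/4}.
$$
So $B\ge(1-C\theta^{1/4})\sqrt5\,\epsilon_*$, which proves the second inequality.

### C.2 Proof of part (ii)

We use four phases. Steps which are not mentioned are zero.

**Phase 1.** Take $\kappa_{3,j}=1/10$. We have
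$$
\Psi(x+cAx)=\Psi(x)+2c\|Ax\|^2+O(c^2\|x\|^2), \tag{22}
$$
so $e_{j+1}=(1-\sigma^2/5+o(1))e_j$. Stop at the first time $N$ such that $|e_N|\le\theta^2$. By (18), $2\sigma^2\bar\gamma_N=\theta+O(\theta^{11/8})$.

The next phase begins with $t_N\ge1/100$, by (17). So for all later $n$, the initial layer ends at $N$, and $g(h)=\bar\gamma_Nh^+$. Since $P(\tau)=\sqrt{2/\pi}\,\tau+O(\tau^3)$, (21) is an equality up to $O(\theta^3)$. By (20), $\Psi(\operatorname{sgn}x_n)=\frac2\pi\theta+O(\theta^{5/4})$ for all $n\ge N$.

**Phase 2.** Take $\kappa_{1,j}=\kappa_{2,j}=1/10$, and let $\omega=\operatorname{sgn}x_N$. By (13), $p_j$ stays equal to $0$. Thus $\xi_j-\omega=\alpha_j(\xi_N-\omega)$.

If $\alpha_j\to0$, then
$$
M_{j+1}-1=(M_j-1)\big(1-\tfrac1{10}(M_j^2+M_j+1)\big)+O(\alpha_j),
$$
so $M_j\to1$. Otherwise $\sum t_j<\infty$, and (12) gives $\sum|a_j|<\infty$, so $\|x_j\|$ and $\|x_j\|_1$ tend to $1$. In both cases $x_j\to\omega$. Stop when $\|x_j-\omega\|\le\theta^3$.

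**Phase 3.** Take $\kappa_{3,j}=1/10$. By (22) and induction, $\theta-\Psi(x_j)$ stays positive and decays geometrically, while $\|x_j-\omega\|=O(\theta)$. Stop when $\theta-\Psi(x_j)\le\theta^3$. Let $c=O(\theta)$ be the sum of the $c_j\ge0$ over this phase. The signal is now
$$
x=\omega+cA\omega+c'A^2\omega+O(\theta^3),\qquad0\le c'\le c^2,
$$
with an error measured in norm. Hence $\theta=\Psi(\omega)+2c\|A\omega\|^2+O(\theta^2)$, and
$$
B':=\|x-\omega\|^2=\big(1+O(\theta^{1/4})\big)\sqrt5\,\epsilon_* .
$$
Since $\Psi(\omega)\ge0$, we also have $1+B'/2\le\|x\|^2\le1+C\theta^2$.

**Phase 4.** Use only $\kappa_{1,j}$, until $\|x\|^2=1+B'/5$. This multiplies $x$ by $1-O(\theta^2)$. Then $v_1=B'/5$, $v_3=O(\theta^3)$, and
$$
0\le v_1-2v_2=\|x-\operatorname{sgn}x\|^2\le\|x-\omega\|^2\le B'+O(\theta^3).
$$
So $|v_2|\le2B'/5+O(\theta^3)$, and $|v|\le B'/\sqrt5+O(\theta^3)$. $\square$

## D Proof of Theorem 3.2

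Constants may now depend on the weights.

### D.1 Proof of part (i)

**Admissible times.** Let $n$ be admissible. Since the weights are fixed, (17) gives $|\gamma_j|\le C\theta\,t_j$ for $j\le N$. Consider a site with $|x_0|>2\theta^2$ and $X\le\theta^{-1/8}$. There $|A_{\gamma_j}\xi_j|\le t_j/2$, and induction gives
$$
s\xi_j\ge\alpha_j|x_0|+\tfrac12(1-\alpha_j)\quad\text{and}\quad w_j=s\qquad\text{for }j\le\min(N+1,n).
$$
If $N<n$, the site is locked at time $N+1$. So $\omega=\operatorname{sgn}x_n$ differs from $s$ on a set of density at most $C\theta^2$, and $|\Psi(\omega)|\le C\theta^2$.

For any signal $z$ we have $|\Psi(z)-\Psi(\omega)|\le\|z-\omega\|(2+\|z-\omega\|)$. Therefore
$$
|\Psi(z)|\ge0.99\,\theta\quad\Longrightarrow\quad\|z-\omega\|^2\ge\theta^2/5 . \tag{23}
$$
Let $v=\Phi_d(x_n)-y$. If $|v|\le\theta^2$, then (23) applies to $x_n$. Inequality (3) with $R=1$ gives
$$
\sqrt5\,|v|\ge v_1-2v_2\ge(1-3\theta^2)\frac{\theta^2}5-2(1-\bar m).
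$$
Hence $|v|\ge\theta^2/25$.

**Every time is admissible.** Let $n$ be admissible. By (5) and (9), both $M_j-1$ and $m(x_j)-\bar m$ are $O(\alpha_j+\delta)$ for $j\le n$. Since the weights are fixed,
$$
t_j+\nu_j\le C\eta_j(\alpha_j+\delta),\qquad\gamma_j=-\eta_j(\Psi(\xi_j)-\vartheta)+O\big(\eta_j\theta(\alpha_j+\delta)\big).
$$
Let $f_j=|\Psi(\xi_j)-\vartheta|$. By (5), (10) and (14), we have $f_j\le C\delta$ and, for $j<n$,
$$
f_{j+1}\le(1-\sigma^2\eta_j)f_j+C_1\eta_j\,\delta(\alpha_j+\delta).
$$

We claim that $f_j\le C_2\,\delta(\alpha_j+\delta)$ for a large constant $C_2\ge2C_1/\sigma^2$. Choose a constant $\alpha_*>0$ such that $t_j\le\sigma^2\eta_j/2$ whenever $\alpha_j\le\alpha_*$. The bound $f_j\le C\delta$ gives the claim at rank $0$, and also at rank $j+1$ if $\alpha_j>\alpha_*$. If $\alpha_j\le\alpha_*$, induction gives
$$
f_{j+1}\le(1-\sigma^2\eta_j/2)\,C_2\,\delta(\alpha_j+\delta)\le C_2\,\delta(\alpha_{j+1}+\delta).
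$$

Suppose now that $m(x_n)>\bar mR_n$, and let $z=\xi_n/\|\xi_n\|$. Inequality (3) with $R=R_n$ gives
$$
(1-3\theta^2)\|z-\omega\|^2\le2(1-\bar m)\le\theta^2/10 . \tag{24}
$$
So $|\xi_n|$ is within distance $\theta$ of a constant signal. Outside $\mathcal F$, (8) gives $|\xi_n|=\alpha_n|x_0|+1-\alpha_n+O(\delta X)$. The sets $\{|x_0|\le1\}\setminus\mathcal F$ and $\{|x_0|>2\}\setminus\mathcal F$ have densities bounded below. This forces $\alpha_n\le C\delta$.

It follows that $\|\xi_n\|=1+O(\delta)$ and $f_n\le C\delta^2=C\theta^{5/4}$. Then (23) applies to $z$ and contradicts (24). So $n+1$ is admissible.

### D.2 Proof of part (ii)

Let $z$ be a standard white noise. Let $\omega_c$ be the signal $d\,(z+A_cz)$ clipped to $[-1,1]$, which is continuous in $c$. Multiply it by $r+r'$ on one half of $\Lambda_d$ and by $r-r'$ on the other half. For $(r,r',c)$ near $(1,0,0)$, the energy of this signal converges in probability to
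$$
\big(r^2+r'^2,\ r,\ (r^2+r'^2)F(c)\big),\qquad F(c)=\tfrac4\pi\,Gc+O(|c|^2).
$$
The function $F$ is smooth, and is given by the arcsine law $\mathbb E[\operatorname{sgn}Y\operatorname{sgn}Y']=\frac2\pi\arcsin\operatorname{corr}(Y,Y')$ for centered Gaussian pairs.

The convergence is uniform in the parameters, by a finite net argument. Indeed, $\omega_c$ differs from $\operatorname{sgn}(z+A_{c'}z)$ only where $|z+A_{c'}z|\le d^{-1}+|c-c'|\,A|z|$.

For small $\theta$, the limit map takes the value $y$ at $r=\bar m$, $r'=(1-\bar m^2)^{1/2}>0$ and $c=F^{-1}(\vartheta)$. It is a local diffeomorphism there. By the Brouwer degree, every continuous map uniformly close to it covers a fixed ball around $y$.

For the second statement, the iterates stay in the ball $\|x\|\le1.3$, where $\nabla E$ is Lipschitz. A small constant step $\kappa$ thus gives $E(x_{n+1})\le E(x_n)-\frac\kappa2\|\nabla E(x_n)\|^2$. So $\nabla E$ vanishes at every accumulation point. By (i), the residual is not zero there, so the gradients of the coordinates of $\Phi_d$ are linearly dependent.

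### D.3 Proof of part (iii)

If $x_j$ has no zero coordinate, the Jacobian of (2) is
$$
(1-a_j)I+A_{c_j}-2\kappa_{1,j}\,x_j\otimes x_j-\kappa_{2,j}\,w_j\otimes w_j-2\kappa_{3,j}\sum_kA_kx_j\otimes A_kx_j,
$$
where $x\otimes x$ is the map $z\mapsto\langle x,z\rangle x$. The subtracted terms are positive semidefinite, with total norm at most $0.4R_j^2+0.1<0.8$. Also $1-a_j\ge0.93$ and $|c_j|=o(1)$. The Jacobian is therefore symmetric and positive definite.

Since $A_{c_j}$ has zero trace, the arithmetic-geometric mean inequality bounds the determinant by $(1-a_j)^d$. Thus $x_0\mapsto x_n$ is almost everywhere a local diffeomorphism, with determinant at most $\prod_{j<n}(1-a_j)^d=(\alpha_nM_n)^d$. A lack of injectivity can only lower the entropy of the image. Since $\|x_0\|\le2$,
$$
d^{-1}H(\mu_n)\le d^{-1}H(\mu_0)+\mathbb E\log(\alpha_nM_n)\le C-\mathbb E\sum_{j<n}t_j .
$$

The recursion for $\Gamma_j$ gives $\sum_{j<n}(|\gamma_j|+\nu_j)=\Gamma_n+\sum_{j<n}t_j\Gamma_j$. With (12), this yields
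$$
\sum_{j<n}(|a_j|+|b_j|+|c_j|)\le C\Big(1+\sum_{j<n}t_j\Big).
$$
By (i), the left side is at least $C^{-1}\theta^2\sum_{j<n}\kappa_j$. This proves (iii). $\square$

## E Proof of Corollary 3.3

Write $\|x\star\psi_k\|^2=q_k\|x\|^2+\langle x,\tilde J_k\star x\rangle$, where $\tilde J_k$ is real and even, and $\tilde J_k(0)=0$. The condition on the filters gives $\sum_kq_k=1$ and $\sum_k\tilde J_k=0$. Let $v_1=\|x\|^2-1$ and $\tilde v_k=\langle x,\tilde J_k\star x\rangle-\langle\bar x,\tilde J_k\star\bar x\rangle$. Then
$$
\sum_kq_k^{-1}(q_kv_1+\tilde v_k)^2=v_1^2+\sum_kq_k^{-1}\tilde v_k^2 .
$$
Rotate the family $q_k^{-1/2}\tilde J_k$ so that its Gram matrix is diagonal, and discard the zero kernels. After division by a common constant $\sqrt{\lambda_3}$, the remaining kernels satisfy the conditions of Section 2.1.

The loss then has fixed weights $(2,1,\lambda_3)$, with $\bar m=1$ and $\theta=\tau/\sqrt{\lambda_3}$. The result follows from Theorem 3.2(i) and Lemma 2.2. $\square$

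## F Proof of Theorem 4.1

Replace the first coordinate of $\Phi_d$ by $\langle W(x),1\rangle$, where $W(z)=z^2-2\varrho(z)+1$. Its target is $0$, and $S$ is replaced by another positive definite matrix. We have $W(z)=(|z|-1)^2$ for $|z|\ge1/4$, and $W\ge1/2$ elsewhere. Hence
$$
(|z|-1)^2+W'(z)^2\le C\,W(z). \tag{25}
$$
Let $U=(W,\varrho,V_1,\dots,V_K)$ be the vector of potentials, and let $D=(W',\varrho',D_1,\dots,D_K)$ be the vector of their gradient fields.

### F.1 Thermodynamic Limit

Let $X_0$ be the white noise on $\mathbb Z^\ell$, and define
$$
v_n=\mathbb E\,UX_n(0)-y,\qquad p_n=Sv_n,\qquad X_{n+1}=X_n-\kappa\,p_n\cdot DX_n .
$$
Run the same recursion on $\Lambda_d$ from $x_0$, with these deterministic vectors $p_n$, and call the result $\tilde x_n$. It is a local Lipschitz function of the noise, so $\Phi_d(\tilde x_n)\to y+v_n$ in probability.

Uniformly in $d$, the map $D$ is Lipschitz and $\Phi_d$ is Lipschitz on bounded sets. Induction on $n$ then gives $\|x_n-\tilde x_n\|\to0$ and $\Phi_d(x_n)\to y+v_n$ in probability. It remains to prove that $\inf_n|v_n|>0$.

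Let $Q_n=\mathbb E[DX_n(0)\,DX_n(0)^T]$ and $E_n=\frac12v_n^TSv_n$. Taylor's formula and stationarity give
$$
v_{n+1}=v_n-\kappa Q_np_n+O(\kappa^2p_n^TQ_np_n). \tag{26}
$$
As long as $E_n\le E_0$, the quantities $\mathbb EX_n(0)^2$, $p_n$ and $Q_n$ are bounded. For small $\kappa$, it follows by induction that
$$
E_{n+1}\le E_n-\tfrac\kappa2\,p_n^TQ_np_n . \tag{27}
$$

Let $\mathcal B$ be the Banach space of signals such that $x(u)/(2+|u|)\to0$, with norm $\sup_u|x(u)|/(2+|u|)$. The law of $X_0$ has full support in $\mathcal B$. Indeed, finitely supported signals are dense, and the probability of a ball around such a signal is a convergent product of positive factors.

The map $D$ is Lipschitz on $\mathcal B$. For small $\kappa$, each iteration is the identity plus a contraction, and hence a homeomorphism of $\mathcal B$. So every $X_n$ has full support in $\mathcal B$.

### F.2 Forces near the Target

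Suppose that $\inf_n|v_n|=0$. By (27), $v_n\to0$. By (25), $X_n(0)-\operatorname{sgn}X_n(0)\to0$ in mean square. So every weak limit point of the laws of $\operatorname{sgn}X_n$ belongs to $\mathcal M$.

Again by (25), the first row and column of $Q_n$ tend to $0$. Let $\tilde Q_n$ be the remaining block. Each of its limit points is the Gram matrix of $x(0),D_1x(0),\dots,D_Kx(0)$ under some law in $\mathcal M$. By (R) and compactness, the eigenvalues of $\tilde Q_n$ are bounded below for large $n$.

Write $p_n=(a_n,c_n)$, where $a_n$ is the first coordinate, and let $\tilde S$ be the block of $S$ which corresponds to $c_n$. Equation (26) gives, as $n\to\infty$,
$$
c_{n+1}=(I-\kappa\tilde S\tilde Q_n)c_n+o(|p_n|),\qquad a_{n+1}=a_n+O(|c_n|)+o(|p_n|).
$$
Let $|c|_*=|\tilde S^{-1/2}c|$. For small $\kappa$, there exists $\lambda>0$ such that $|c_{n+1}|_*\le(1-\lambda)|c_n|_*+o(|p_n|)$.

For a small $\gamma>0$, consider the cone $\mathcal C=\{|c|_*\le\gamma|a|\}$. If $p_n\in\mathcal C$, then
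$$
|c_{n+1}|_*\le\big((1-\lambda)\gamma+o(1)\big)|a_n|,\qquad|a_{n+1}|\ge\big(1-C\gamma-o(1)\big)|a_n| .
$$
If $C\gamma<\lambda$, the cone is therefore invariant at large times. In the cone, $a_n\ge0$, because
$$
0\le\mathbb E\,W(X_n(0))=(S^{-1}p_n)_1=(S^{-1})_{11}\,a_n+O(\gamma|a_n|).
$$
Outside the cone and for large $n$, $p_n^TQ_np_n$ is bounded below by a positive multiple of $E_n$. By (27), one of two cases therefore holds:

- $p_n\in\mathcal C$ for all large $n$;
- $E_n$ decays geometrically, so that $\sum_n|p_n|<\infty$.

### F.3 Survival of the Pattern

Let $\omega$ be the pattern given by (F), defined on a finite set $\mathcal A$ and extended by $0$. It is an interior point in $\mathcal B$ of
$$
\mathcal S=\big\{x\in\mathcal B:\ |x(u)|\le2+|u|\ \text{for all }u,\quad\omega(u)x(u)\ge\tfrac12\ \text{for }u\in\mathcal A\big\}.
$$

In the first case, we claim that each late iteration maps $\mathcal S$ into itself. For large $n$, the map $z\mapsto z-\kappa a_nW'(z)$ is odd and increasing. It lowers the value $2+|u|$ by at least $\kappa a_n(2+|u|)$, and it raises the value $1/2$ by $\kappa a_n$. On $\mathcal S$, the other forces move $x(u)$ by at most $C\gamma\kappa a_n(2+|u|)$. The claim follows if $\gamma$ is chosen so that $C\gamma\max_{u\in\mathcal A}(2+|u|)\le1$.

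In the second case, iteration $n$ moves each point of $\mathcal S$ by $O(|p_n|)$ in $\mathcal B$. A trajectory which lies in a small ball around $\omega$ at a late time therefore stays in $\mathcal S$.

Since every $X_n$ has full support, both cases give $\liminf_n\operatorname{Prob}(X_n\in\mathcal S)>0$. So $\omega$ has positive probability under a law in $\mathcal M$, which contradicts (F). $\square$

## G Proof of Corollary 4.2

Let $J$ be the autocorrelation of $\phi$. It is positive on $[-R,R]^\ell$ and zero elsewhere. The mean of $x$ determines the density $\rho$ of $\mathcal P$. Together with the low-pass energy, it also determines
$$
\mathbb E|1_{\mathcal P}\star\phi(0)|^2=\rho J(0)+\sum_{u\ne0}J(u)\operatorname{Prob}(0\in\mathcal P,\ u\in\mathcal P).
$$
The last sum vanishes for the target. So every law in $\mathcal M$ is $R$-separated and has density $\rho$, which proves (F).

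To prove (R), consider a linear relation between the gradient fields which holds almost surely at the origin. By stationarity, it holds at all sites. Since $\rho(2R+1)^\ell<1$, with positive probability there is no point within distance $R$ of the origin. The relation therefore also holds for the constant signal $-1$. Subtracting the two relations gives
$$
\alpha\,1_{\mathcal P}+\alpha'\,J\star1_{\mathcal P}+\sum_k\alpha_k\big(D_kx-D_k(-1)\big)=0,
$$
where the sum runs over the further potentials. Their gradient fields have range $2\Delta$.

Take a point of $\mathcal P$, which exists with positive probability, and a site at distance $2\Delta+1$ from it. All other points are at distance at least $R-2\Delta>2\Delta$ from this site. Only the second term remains there, so $\alpha'=0$.

At sites within distance $2\Delta$ of the point, the other points have no influence. We obtain a linear relation between $1_{\{0\}}$ and the impulse responses, so $\alpha$ and all the $\alpha_k$ vanish. The only remaining gradient is that of the mean, which is the constant $1$. Its coefficient must vanish as well. $\square$
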